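# Lossless Convexification of Powered Descent with Active Speed and Pointing Constraints for Descending Vehicles with Thrust Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the slack variable relaxation of the minimum thrust constraint when a speed bound and a thrust pointing constraint are active together. The model has variable mass, uniform gravity, free flight time, and no path constraint on position. Dueri, Açıkmeşe, Scharf, and Harris stated that the relaxed maximum divert problem is lossless under a hover assumption and two conditions on the pointing cone. Explicit globally optimal trajectories show that this statement is false. A replacement is proved for a vertical pointing axis and every cone angle. The relaxation is lossless if the vehicle is not initially climbing, the minimum thrust is at most 2/5 of the dry weight, and the maximum thrust is at least 5/2 of the wet weight. The constant 2/5 cannot be raised to 0.461. A second criterion trades smaller thrust margins for an explicit initial sink rate and a speed limit of at most half the exhaust velocity. Under either criterion, the relaxation also gives the exact set of reachable landing sites and the exact minimum fuel for each site.

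## 1 Introduction

A lander that diverts far from its ballistic path may spend much of its descent at its speed limit, while its sensors restrict how far it can tilt. Powered Descent Guidance (PDG) must respect both limits, as well as a non-convex lower bound on thrust. Lossless convexification [2] replaces the thrust magnitude by a slack variable and seeks to prove that the two agree at the optimum. If they do not agree, the computed trajectory can require a thrust that the engine cannot deliver.

The first results [2, 3] allowed state constraints to be active only at isolated times. Pointing constraints were added in [4], and velocity constraints that are active over intervals were treated without pointing in [5]. Later work gave system-theoretic conditions for linear systems with state constraints [6, 7], unified conditions for convex hull relaxations [8], and a discrete-time theory for pointing constraints without state constraints [9]. Leparoux, Hérissé, and Jean [10] determined the thrust structure for variable mass with pointing and glide slope constraints, but without a speed bound.

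The closest work is Theorem 2 of Dueri et al. [1]. It asserts that the maximum divert relaxation is lossless with simultaneously active speed and pointing constraints under three assumptions:

1. the cone half-angle is not π/2;
2. the cone axis is not horizontal;
3. the weight lies between the thrust bounds.

The proof in [1] infers from a nonzero switching vector that the thrust magnitude equals the slack variable. In the case under study there, however, that vector is parallel to the cone axis, so it leaves the transverse thrust undetermined. Section 4 shows that this case occurs at global optima.

The main contribution of this paper is a theorem that excludes this case by inequalities on the problem data, with no assumption on when or how often the constraints are active. The argument is global. It follows the costates from a supposed failure point, forward to touchdown and backward to ignition. For the vehicles and initial states that it covers, the theorem also goes beyond the claim in [1] in two ways. It includes the half-angle π/2, and it applies to minimum fuel landing at every reachable site, rather than only at sites that exhaust the propellant.

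Section 2 formulates the problems. Section 3 proves the convexification theorem, and Section 4 gives the counterexamples. Section 5 checks the hypotheses for the vehicle in [1], and Section 6 concludes.

## 2 Maximum Divert and Fuel-Optimal PDG

### 2.1 Problem Formulation

The model is that of Problem 4 in [1]. Let $e_3$ point upward, and let the subscript $h$ denote the horizontal part of a vector. The dynamics and boundary conditions are

$$
\begin{gathered}
\dot r=v,\qquad \dot v=T/m-ge_3,\qquad \dot m=-\alpha\Gamma,\\
(r,v,m)(0)=(r_0,v_0,m_0),\qquad r_3(t_f)=0,\quad v(t_f)=0,\quad m(t_f)\ge m_d,
\end{gathered}\tag{1}
$$

where $g,\alpha,m_d>0$ and $t_f$ is free. The controls $T$ and $\Gamma$ are measurable. The path constraints are

$$
\|v\|\le V_c,\qquad 0<\rho_1\le\Gamma\le\rho_2,\qquad \hat n\cdot T\ge\Gamma\cos\theta,\qquad \|T\|\le\Gamma,\tag{2}
$$

with $V_c>0$, a unit vector $\hat n$, and $\theta\in[0,\pi]$.

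### 2.2 The Relaxed Problems

A trajectory satisfying (1) and (2) is *admissible*. It is *tight* if $\|T\|=\Gamma$ almost everywhere (a.e.). The tight trajectories are exactly the feasible trajectories of the original non-convex problem.

**Problem 1. Relaxed Maximum Divert PDG Problem.** Given a horizontal vector $w\ne0$, maximize $w\cdot r(t_f)$ over admissible trajectories.

**Problem 2. Relaxed Fuel-Optimal PDG Problem.** Given a site $r_f$ on the surface, maximize $m(t_f)$ over admissible trajectories with $r(t_f)=r_f$.

As in Theorem 2 of [1], the mass dynamics are kept exact. The Taylor approximation and discretization used to pass to a cone program are not considered here.

## 3 Lossless Convexification with Active Speed and Pointing Constraints

Table 1 places the result among the earlier ones for the landing problem.

| Reference | Speed bound active on intervals | Pointing | Objective |
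|---|---|---|---|
| [2, 3] | no | no | fuel, landing error |
| [4] | no | yes | fuel, landing error |
| [5] | yes | no | divert |
| [1], refuted in Section 4 | yes | yes | divert |
| Theorem 1, under (A) or (B) | yes | vertical axis | divert, fuel to any site |

*Table 1: Convexification results for powered descent.*

**Theorem 1.** *Let $\hat n=e_3$ and $\theta\in[0,\pi]$. Assume either*

**(A)** $\ \tfrac52\rho_1\le m_dg,\quad m_0g\le\tfrac25\rho_2,\quad v_3(0)\le0$, *or*

**(B)** $\ 2\rho_1\le m_dg,\quad m_0g<\rho_2,\quad \alpha V_c\le\tfrac12,\quad v_3(0)\le-V_*$, *where*

$$
V_*=\frac{V_c\,\rho_1\sin\theta}{\sqrt{m_0^2g^2-2m_0g\rho_1\cos\theta+\rho_1^2}} .
$$

*Then every optimal solution of Problem 1 is tight. Moreover, for every optimal solution of Problem 2 there is a tight optimal solution with the same flight time, altitude history, and mass history.*

**Corollary 1.** *Under the same hypotheses, admissible trajectories and tight trajectories reach the same landing sites. The minimum fuel for each site is attained in both classes and is the same in both.*

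In particular, the relaxation preserves the optimal value of every cost that depends only on the site and the fuel used and is nondecreasing in fuel. This includes landing error and selection among finitely many safe sites.

If $\theta=0$, then (2) already forces tightness. Assume $\theta>0$ from now on, and fix an optimal solution of either problem.

### 3.1 Necessary Conditions

Choose units with $g=V_c=1$, and set

$$
u=T/m,\qquad \sigma=\Gamma/m,\qquad d=u/\sigma,\qquad \sigma_-=\rho_1/m,\qquad \sigma_+=\rho_2/m .
$$

Both $\sigma_\pm$ increase with time. Under either hypothesis, $\sigma_-\le\frac12$ and $\sigma_+>1$. The thrust is called *minimal* if $\sigma=\sigma_-$ and *maximal* if $\sigma=\sigma_+$. At minimal thrust,

$$
b:=-\dot v_3=1-u_3\ge\tfrac12,\qquad \|u\|\le b,\qquad \sqrt3\,\|u_h\|\le b.\tag{3}
$$

A *contact* is a time at which $\|v\|=1$.

The following form of the maximum principle for autonomous free-time problems with state constraints is used [11, Chapter 9]. There exist a constant position costate $p$, a velocity costate $q$ of bounded variation, an absolutely continuous mass costate $p_m$, a finite measure $\mu\ge0$ supported on the contacts, and $p_0\ge0$, not all zero, such that

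$$
dq=-p\,dt+v\,d\mu,\qquad \dot p_m=q\cdot u/m .\tag{4}
$$

With $\beta=\alpha mp_m$, the control maximizes

$$
H=p\cdot v+q\cdot(u-e_3)-\beta\sigma
$$

a.e., and the maximum is zero. Transversality gives $p_h=p_0w$ in Problem 1 and $p_m(t_f)\ge p_0$ in Problem 2. If the initial state ranges over a closed set, the initial costate is a limiting normal to that set.

The multipliers can be chosen so that

$$
(p,q,\beta)\not\equiv0\quad\text{on }(0,t_f).\tag{5}
$$

Indeed, if (5) fails, the only nonzero multiplier is an atom of $\mu$ at $0$, with $\|v_0\|=1$ and initial velocity costate $-\mu(\{0\})v_0$. This is excluded by the usual inward pointing argument. Let the initial state range over a short arc flown from $(r_0,v_0,m_0)$ with $u=e_3-\epsilon v_0$ and $\sigma=\|u\|$, for small $\epsilon>0$. The given solution remains optimal, and initial transversality gives $\epsilon\mu(\{0\})\le0$.

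Let $h(q)=\max\{q\cdot d:\|d\|\le1,\ d_3\ge\cos\theta\}$. Since $H=0$, the switching function has two expressions:

$$
\Phi:=p\cdot v-q_3=\sigma\,(\beta-h(q)).\tag{6}
$$

Thus **$\Phi>0$ forces minimal thrust and $\Phi<0$ forces maximal thrust**. Differentiation, and comparison with the hover control $(u,\sigma)=(e_3,1)$, give

$$
d\Phi=p\cdot u\,dt-v_3\,d\mu,\qquad \dot\beta=-\alpha\Phi,\qquad p\cdot v\le\beta .\tag{7}
$$

If $q_h\ne0$ or $q_3>0$, the maximizing $d$ is unique. It is the unit vector with the azimuth of $q$ and tilt $\min\{\angle(q,e_3),\theta\}$. If $q=-\lambda e_3$ with $\lambda>0$, the maximizers are the points of the disk $d_3=\cos\theta$. In all cases,

$$
q_1u_1\ge0,\qquad q_2u_2\ge0,\qquad q_1u_2=q_2u_1.\tag{8}
$$

On an interval without contacts, $p\cdot d$ is nonincreasing, because $(q(t')-q(t))\cdot(d(t')-d(t))\ge0$. This is the monotonicity behind the max-min-max structure in [10].

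Unless a side is indicated, a statement about $q$ or $\Phi$ at an interior time refers to both one-sided limits. Let $Q(t)$ be the segment from $q(t-)$ to $q(t+)$. The next lemma is a form of the classical junction condition for first-order state constraints.

**Lemma 1.** *At each contact $t\in(0,t_f)$ there is a control with $v\cdot(u-e_3)=0$ that maximizes $H$, with value zero, for every $q\in Q(t)$.*

*Proof.* The speed is maximal at $t$. Limits of controls from the left and from the right therefore give maximizers $(u^\mp,\sigma^\mp)$ for $q(t\mp)$ with

$$
v\cdot(u^--e_3)\ge0\ge v\cdot(u^+-e_3).
$$

If $q$ is continuous at $t$, take a convex combination. Otherwise $q(t+)=q(t-)+cv$ with $c>0$. The value of $H$ at $q(t+)$ and $(u^-,\sigma^-)$ is then $c\,v\cdot(u^--e_3)$. It cannot be positive, so it is zero, and this control gives $H=0$ on all of $Q(t)$. The maximum of $H$ is convex in $q$, so it is at most zero there. ∎

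This control is called the *tangent maximizer*.

### 3.2 Reduction to Slack Contacts

**Definition 1.** A *slack contact* is a contact $t_s\in(0,t_f)$ at which the control maximizes $H$, $q$ is continuous, and

$$
\|u\|<\sigma,\qquad v\cdot(u-e_3)=0,\qquad v_3\ne0,\qquad q=-\lambda e_3,\qquad p_h=\nu v_h
$$

for some $\lambda>0$ and $\nu\ge0$.

**Lemma 2.** *Almost every contact with $\|u\|<\sigma$ is a slack contact.*

*Proof.* Let $\nu$ be the density of the absolutely continuous part of $\mu$, so that $\dot q=-p+\nu v$ a.e. Recall that a function of bounded variation has derivative zero a.e. on each of its level sets.

First, the set $\{q=0\}$ is null. Suppose otherwise. Almost everywhere on it, $p=\nu v$.

- If $p\ne0$, then $v=p/\|p\|$ and hence $u=e_3$ a.e. on this set. But $\Phi=\|p\|>0$ forces $\sigma\le\frac12$.
- If $p=0$, then (6) gives $\beta=0$ at some time. Testing $H\le0$ with $u=e_3+\epsilon q/\|q\|$ and $\sigma=\|u\|$ gives $\|q\|\le C|\beta|$ throughout. Since $\dot\beta=\alpha q_3$, Gronwall's inequality gives $\beta\equiv0$ and $q\equiv0$, contrary to (5).

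Hence, a.e. where $\|u\|<\sigma$, one has $q=-\lambda e_3$ with $\lambda>0$, and $\dot q_h=0$ gives $p_h=\nu v_h$. Tangency holds at almost every contact. Finally, $u_3=1$ a.e. on $\{v_3=0\}$, which is incompatible with $\Phi=\nu\|v_h\|^2+\lambda>0$. ∎

Fix a slack contact $t_s$. Rotate the horizontal axes so that

$$
v(t_s)=(\cos\varphi,0,\sin\varphi),\qquad 0<|\varphi|\le\pi/2,\qquad p=(p_1,0,p_3),\quad p_1\ge0 .
$$

For $\sigma\le\frac12$ and $\vartheta\in[0,\pi]$, define

$$
\varphi_\vartheta(\sigma)=\arctan\frac{\sigma\sin\vartheta}{1-\sigma\cos\vartheta}\le\arcsin\sigma .
$$

This angle is nondecreasing in $\sigma$, and nonincreasing in $\vartheta$ on $[\pi/2,\pi]$. If the thrust at $t_s$ is minimal, then tangency, $u_3=\sigma\cos\theta$, and $\|u_h\|<\sigma\sin\theta$ give

$$
|\varphi|<\varphi_\theta(\sigma_-(t_s))\le30^\circ.\tag{9}
$$

**Lemma 3.** *On $[t_s,t_f]$ one may assume $v_2=u_2=q_2=0$ and $v_1\ge0$. Moreover, if $v_3(t)<0$ and $q_3(t+)<0$ for some $t\ge t_s$, then $p_3<0$.*

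*Proof.* For $i=1,2$,

$$
d(q_iv_i)=(-p_iv_i+q_iu_i)\,dt+v_i^2\,d\mu,
$$

and $q_iv_i$ vanishes at $t_s$ and $t_f$. If $p_i=0$, then (8) gives $v_i\,d\mu=0$, and hence $q_i=0$ on this interval. If $p_1>0$, then $v_1\ge0$. Indeed, on a component of $\{v_1<0\}$ the product $q_1v_1$ would increase strictly from zero to zero.

Now replace $v_2$ by $0$ and, when $p_1=0$, replace $v_1$ by $\max\{v_1,0\}$, changing $u$ accordingly. This preserves the constraints, $v(t_f)=0$, the support condition on $\mu$, equation (4), and the maximum condition with $H=0$. Lemmas 1 and 4–6 use only these properties, not the landing site.

For the last assertion, suppose $p_3\ge0$, and let $t'$ be the first zero of $v_3$ after $t$. By (4), $q_3(t'-)<0$, so $\Phi(t'-)=p_1v_1-q_3>0$. The thrust is then minimal just before $t'$, and $v_3$ cannot rise to zero. ∎

### 3.3 Slack Contacts in Climbing Flight

**Lemma 4.** *If $\varphi>0$, then $v_3>0$ on $[0,t_s]$.*

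*Proof.* The following *backward test* is used three times. Suppose $L\ge0$ satisfies

$$
\Phi(t_s)>L(1-\sin\varphi),\qquad p\cdot u\le Lb\ \text{ on every minimal thrust interval ending at }t_s.\tag{10}
$$

On the largest interval $(a,t_s]$ where $\Phi>0$, the component $v_3$ is decreasing and positive. By (7),

$$
\Phi(t)\ge\Phi(t_s)-L(v_3(t)-\sin\varphi)\ge\Phi(t_s)-L(1-\sin\varphi)>0 .
$$

If $a>0$, then $\Phi(a-)\ge\Phi(a+)>0$, contradicting the choice of $a$. Thus (10) implies the lemma.

Let $t_a$ be the first zero of $v_3$ after $t_s$.

**Case 1.** Suppose $p_3<0$ and $\sigma_+(t_s)\cos\theta\le1$. While $v_3>0$, the costate $q_3$ is increasing. It is therefore negative on the climbing interval that ends at $t_s$. There $d_3\le\max\{\cos\theta,0\}$, so $\dot v_3\le0$. Hence this interval extends to time $0$, with $v_3(0)>0$.

**Case 2.** Suppose $0\le p_3<p_1\tan\varphi$. Then $\Phi(t_s)>\|p\|\cos\varphi\ge\|p\|(1-\sin\varphi)$. By (3), the test holds with $L=\|p\|$.

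**Case 3.** Suppose $p_3\ge p_1\tan\varphi$. This case will be shown to be impossible. Let $(t_s,t_1)\subset(t_s,t_a)$ be the largest initial interval on which $q_3<0$. There $\Phi>0$, so the thrust is minimal and (9) holds. By (3), $v_1(t_1)\ge\cos\varphi-\sin\varphi/\sqrt3>0$, so $t_1<t_f$.

At a contact $t\in(t_s,t_1]$ one has $v_3/v_1<\tan\varphi$. No $q\in Q(t)$ can have both $q_1>0$ and $q_3<0$. Otherwise the tangent maximizer would have minimal thrust and a tilt $\vartheta\in[\min\{\theta,\pi/2\},\theta]$ toward $e_1$. Tangency would then give

$$
v_3/v_1=\tan\varphi_\vartheta(\sigma_-(t))>\tan\varphi .
$$

Between contacts $q_1$ is nonincreasing, so $q_1\le0$ on $(t_s,t_1)$.

By (4), $q_3-q_1\tan\varphi$ is nonincreasing on $[t_s,t_1]$, including along $Q(t_1)$. Thus $q_3\le-\lambda+q_1\tan\varphi$. If $q_1$ became positive along $Q(t_1)$, this segment would contain a point just excluded. Hence $q_3(t_1\pm)\le-\lambda$, and $t_1=t_a$. The thrust stays minimal just after $t_a$, where $v_3<0$ and $q_3<0$. This contradicts Lemma 3.

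**Case 4.** Suppose $p_3<0$ and $\sigma_+(t_s)\cos\theta>1$. Then $u_3>0$ always, and maximal thrust increases $v_3$ after $t_s$. Write

$$
\Phi=p_1v_1+\Lambda,\qquad \Lambda=p_3v_3-q_3,\qquad d\Lambda=p_3u_3\,dt-v_3\,d\mu.\tag{11}
$$

The function $\Lambda$ is strictly decreasing during a climb. Also $\Phi(t_a-)\ge0$, since $v_3$ falls to zero at $t_a$.

First, $\Phi\ge0$ on $(t_s,t_a)$. Otherwise let $(a,a')$ be a component of $\{\Phi<0\}$ in this interval. On it $v_3$ increases. Since $\Phi$ can only jump downward, $\Phi(a'-)=0$. There are two possibilities.

- If $[a,a')$ contains a contact $t$, the speed bound gives $v_1(a')\le v_1(t)$. Then (11) gives $\Phi(a'-)<\Phi(t+)\le0$.
- If it contains no contact, then $\Phi(a)=0$ and $\dot\Phi=\sigma\,p\cdot d$ with $p\cdot d$ nonincreasing. Once negative, $\Phi$ cannot return to zero.

Both are contradictions. By (7), it follows that $\beta(t_s)\ge\beta(t_a)\ge p_1v_1(t_a)\ge0$. Therefore

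$$
\Phi(t_s)=\sigma(t_s)\,(\beta(t_s)+\lambda\cos\theta)>0,
$$

so the thrust at $t_s$ is minimal and (9) holds.

Let $t_1\le t_a$ end the largest interval $(t_s,t_1)\subset(t_s,t_a)$ on which $\Phi>0$. By (3) and (9),

$$
v_1(t_1)\ge\cos\varphi-\sin\varphi/\sqrt3\ge1-\sin\varphi .
$$

If $t_1<t_a$, then $\Phi(t_1+)\le0\le\Phi(t_a-)$, and (11) gives $p_1v_1(t_a)\ge p_1v_1(t_1)$. Whether or not $t_1<t_a$, it follows that

$$
\Phi(t_s)>\sigma_-(t_s)\,p_1(1-\sin\varphi).
$$

If $|p_3|>p_1$, then on a minimal thrust interval ending at $t_s$ one has $q_3<0$ and $u_3=\sigma\cos\theta$. Hence $p\cdot u\le\sigma p_1(1-\cos\theta)\le\sigma_-(t_s)p_1b$, and the test holds with $L=\sigma_-(t_s)p_1$.

If $|p_3|\le p_1$, then $p\cdot u\le p_1\|u_h\|$ and, by (9),

$$
\Phi(t_s)>p_1(\cos\varphi-\sin\varphi)\ge p_1(1-\sin\varphi)/\sqrt3 .
$$

The test holds with $L=p_1/\sqrt3$. ∎

### 3.4 Slack Contacts in Descending Flight under (A)

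The next lemma is the central step. The speed bound limits how long the thrust can stay minimal after a slack contact. This forces the later thrust to be too nearly vertical for the vehicle to come to rest.

**Lemma 5.** *If $\sigma_-\le\frac25$ and $\sigma_+\ge\frac52$ throughout, no slack contact has $\varphi<0$.*

*Proof.* Suppose $\varphi<0$. By Lemma 3, $p_3<0$. Scale the multipliers so that $p=(\sin\delta,0,-\cos\delta)$ with $0\le\delta<\pi/2$, and write $\varepsilon=\sin\delta$.

**Step 1: the first minimal thrust arc.** One has $\Phi(t_s)=\sin(\delta+|\varphi|)+\lambda>0$. Let $[t_s,t_1)$ be the largest interval starting at $t_s$ on which $\Phi>0$, and put $\tau=t_1-t_s$. On it $v_3$ decreases, so $t_1<t_f$. During a descent $\Phi$ can only jump upward, so $\Phi(t_1-)=0$.

The speed bound at $t_1$ gives

$$
\sqrt{1+\tau^2}\le\|v(t_s)-\tau e_3\|\le1+\tfrac25\tau,
$$

so $\tau\le\frac{20}{21}$. By (7), $\Phi(t_s)\le\frac25\tau\le\frac8{21}$. Since $\delta+|\varphi|<120^\circ$, it follows that

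$$
\delta<22.4^\circ,\qquad \varepsilon<\tfrac25,\qquad \lambda/\tau\le\tfrac25-\varepsilon.\tag{12}
$$

At contacts in $(t_s,t_1)$, tangency gives $u_1v_1=(u_3-1)|v_3|<0$, so $q_1\le0$ by (8). Between contacts $q_1$ is nonincreasing. Together with (4), this gives $-\tau\sin\delta\le q_1(t_1-)\le0$. Also $0<p\cdot v(t_1)=q_3(t_1-)\le\tau\cos\delta$. Thus

$$
\beta(t_1)=h(q(t_1-))\le\tau\le\tfrac{20}{21}.\tag{13}
$$

**Step 2: a barrier.** Write $v=\|v\|(\sin\chi,0,-\cos\chi)$ with $\chi\in[0,\pi]$. Define

$$
\omega=\arcsin\tfrac7{25},\qquad \chi_0=\delta+\omega<38.7^\circ,\qquad B=v_1\cos\chi_0+v_3\sin\chi_0=\|v\|\sin(\chi-\chi_0).
$$

The following fact is used twice.

> (∗) Along a minimal thrust arc that starts at a contact with $v_3\le0$, one has $B>1/50$.

At the start of such an arc $|v_3|\le\frac25$, since otherwise the speed would increase. Hence $v_1-\frac49v_3\ge1$ there. The derivative of this quantity is at least $\frac49-\frac25\cdot\frac{\sqrt{97}}9>0$. In the unit disk, $v_1-\frac49v_3\ge1$ implies $v_1>\frac23$. Thus $41.8^\circ<\chi\le90^\circ$ and $B>\frac23\sin3^\circ$, which proves (∗).

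Since $B(t_f)=0$, the function $B$ has a first zero $t_2$ after $t_s$. By (∗), $t_2>t_1$. On $[t_s,t_2)$ one has $\chi>\chi_0$.

**Step 3: the thrust direction on $[t_1,t_2)$.** Define the acute angle $\eta$ by $\sin\eta=\frac25(\frac25-\varepsilon)$, and let $\Theta=\delta+\eta$. Then $\eta<\omega$ and $\sin\Theta\le\frac25$. For $y=(\cos\Theta,0,\sin\Theta)$,

$$
d(q\cdot y)=\sin\eta\,dt+\|v\|\sin(\chi-\Theta)\,d\mu\ge\sin\eta\,dt .
$$

By (12), on $[t_1,t_2)$,

$$
q\cdot y\ge\tau\sin\eta-\lambda(\varepsilon+\sin\eta)\ge\tfrac35\tau(\tfrac25-\varepsilon)^2>0 .
$$

The maximizing direction is therefore unique. It has the form $d=(\sin\psi,0,\cos\psi)$ with $-\Theta<\psi<\pi-\Theta$, and $\psi$ has the sign of $q_1$. Lemma 1 shows that $\psi$ is continuous, even at jumps of $q$. Away from contacts, $q$ moves in the direction $-p$, so $\psi$ is nonincreasing wherever it is positive.

The next claim is that

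$$
p\cdot d<0\quad\text{and}\quad\sigma_+\cos\psi>1\qquad\text{on }[t_1,t_2).\tag{14}
$$

Both inequalities hold whenever $\psi\le0$, and in particular at $t_1$. As long as they hold, $\Phi<0$ during any climb. Indeed, a climb cannot begin at minimal thrust, so the right limit of $\Phi$ at its start is at most zero, and (7) then makes $\Phi$ strictly decreasing.

Suppose (14) first fails at $t'$. Then $0<\psi(t')<\pi/2$, and the monotonicity of $\psi$ and $\sigma_+$ shows that $t'$ is a contact. Since $u_1>0$ just before $t'$, one has $v_1(t')>0$. The tangent maximizer therefore satisfies $(1-u_3)v_3=u_1v_1>0$.

- If $v_3>0$, then $u_3<1\le\sigma_+\cos\psi$. The thrust is not maximal, contrary to $\Phi(t'-)<0$.
- If $v_3<0$, then $u_3>1$, which gives the second inequality in (14). Also $d\cdot v<0$, so $\psi+\chi<\pi/2$ and $p\cdot d=-\cos(\psi+\delta)<0$. Thus (14) does not fail.

This proves (14). It has four consequences on $[t_1,t_2)$.

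(a) $\Phi$ is strictly decreasing on every interval that contains no contact with $v_3<0$.

(b) $\Phi\le0$ wherever $v_3\ge0$. The case $v_3>0$ was shown above. If $v_3=0$ and $\Phi>0$, minimal thrust would give $v_3>0$ and $\Phi>0$ just before.

(c) At a contact with $v_3<0$, tangency shows that $u_3-1$ has the sign of $\psi$. If $\psi\ge0$, the tangent maximizer is not minimal, so $\Phi\le0$. If $\psi\le0$, it is not maximal, so $\Phi\ge0$. At a contact with $v_3=0$, one has $\psi=0$.

(d) Maximal thrust gives $\dot B>0$. For $\psi\ge0$ this follows from $u_1\ge0$ and $u_3>1$. For $-\Theta<\psi<0$, use $\cos\eta>0.98$ to obtain

$$
\dot B\ge\tfrac52\sin(\omega-\eta)-\sin(\delta+\omega)\ge0.7\cos\eta-0.96(0.4-\varepsilon)-0.96\varepsilon-0.28>0 .
$$

**Step 4: $B$ cannot reach zero.** The running minimum of $B$ from $t_s$ is Lipschitz and falls from above $1/50$ to zero. Hence there is a time $\hat t\in(t_1,t_2)$ at which $q$ is continuous, the dynamics and the maximum condition hold, and

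$$
\dot B(\hat t)<0,\qquad B(\hat t)<\tfrac1{50},\qquad B(\hat t)<B(t)\ \text{ for all }t\in[t_s,\hat t).\tag{15}
$$

By (d), $\Phi(\hat t)\ge0$.

This time is a contact. Otherwise let $a$ be the last contact before it. If $a<t_1$, then $\Phi(t_1)=0$, and (a) gives $\Phi(\hat t)<0$. If $a\ge t_1$, then (a) gives $\Phi>0$ on $(a,\hat t)$, so (b) and (∗) contradict (15).

At this contact, $B<1/50$ implies $v_3<0$. It also gives

$$
\beta(\hat t)\ge p\cdot v(\hat t)=\tfrac{24}{25}\sqrt{1-B^2}-\tfrac7{25}B>0.954>\tfrac{20}{21}.\tag{16}
$$

Moreover $\psi(\hat t)<0$, since otherwise tangency gives $u_1\ge0$ and $u_3\ge1$, and so $\dot B\ge0$.

Let $(t_b,\hat t]\subset(t_1,\hat t]$ be the largest interval ending at $\hat t$ on which $\psi<0$. From any time in it, move forward to the first contact with $v_3\le0$. By (c), that contact has $v_3<0$ and $\Phi\ge0$. By (a), $\Phi\ge0$ on all of $(t_b,\hat t)$. Hence $\beta(\hat t)\le\beta(t_b)$ by (7). Comparing (13) and (16) gives $t_b>t_1$, so $\psi(t_b)=0$.

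Let $a$ be the last contact in $[t_1,t_b]$, or $a=t_1$ if there is none. Since $q_1$ is nonincreasing between contacts, $\psi(a)\ge0$. Then $\Phi(a+)\le0$, by (b), by (c), or because $\Phi(t_1)=0$. By (a), $\Phi(t_b+)\le0$, and therefore $\Phi(t_b+)=0$. As $q(t_b+)$ points straight up, (6) gives

$$
\beta(t_b)=q_3(t_b+)=p\cdot v(t_b).
$$

Finally, $B(t_b)>B(\hat t)$ and $\|v(t_b)\|\le1$ imply $\chi(t_b)>\chi(\hat t)$. Since $p\cdot v=\|v\|\cos(\chi-\delta)$,

$$
\beta(t_b)=p\cdot v(t_b)<p\cdot v(\hat t)\le\beta(\hat t)\le\beta(t_b),
$$

a contradiction. ∎

### 3.5 Slack Contacts in Descending Flight under (B)

**Lemma 6.** *If $\alpha\le\frac12$ and a slack contact has $\varphi<0$, then $v_3(0)>-\sin\varphi_\theta(\sigma_-(0))=-V_*$.*

*Proof.* Again $p_3<0$ and $\Phi(t_s)>0$, so (9) holds. Put $c=\tan|\varphi|$. First,

$$
|p_3|>2cp_1.\tag{17}
$$

Otherwise the angle between $p$ and $v(t_s)$ is at most $|\varphi|$, so $\Phi(t_s)>\|p\|(1-\sin|\varphi|)$. As long as the thrust stays minimal after $t_s$, (3) and (7) give

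$$
\Phi\ge\Phi(t_s)-\|p\|(|v_3|-\sin|\varphi|),
$$

which is bounded below by a positive constant. The thrust would then be minimal until $t_f$, which is incompatible with $v(t_f)=0$.

Let $(a,t_s]$ be the largest interval ending at $t_s$ on which $v_3<0$, $q_3<0$, and $\Phi>0$. Put $\Delta(t)=v_3(t)-v_3(t_s)$, so that $\Delta<\frac32$. On any minimal thrust interval ending at $t_s$, (3) gives

$$
|v_2|\le\Delta/\sqrt3,\qquad v_1\ge\cos\varphi-\Delta/\sqrt3>0,\qquad v_3+cv_1\ge0.\tag{18}
$$

Let $\theta'=\min\{\theta,\pi/2\}$ and $\vartheta\in\{\theta,\theta'\}$. Put $R=(1-2\sigma_-\cos\vartheta+\sigma_-^2)^{1/2}\ge\sigma_-$. At minimal thrust $\dot\sigma_-=\alpha\sigma_-^2$, so

$$
\frac d{dt}\sin\varphi_\vartheta(\sigma_-)\le\frac{\alpha\sigma_-^2\sin\vartheta}{R^2}=\alpha\frac{\sigma_-}R\sin\varphi_\vartheta(\sigma_-)\le\frac14\le\frac b2 .
$$

Integrating backward from (9) gives

$$
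\sin\varphi_\vartheta(\sigma_-(t))-|v_3(t)|>\Delta(t)/2\qquad\text{on }[a,t_s].\tag{19}
$$

If $a=0$, this proves the lemma. Assume $a>0$.

The next claim is that $q_3(a\pm)<0$. Otherwise some $q^\circ\in Q(a)$ has $q_3^\circ=0$. The time $a$ is then a contact, since $q_3$ increases away from contacts.

Suppose $q_h^\circ\ne0$, and let $x$ be the absolute cosine of the angle between $q_h^\circ$ and $v_h(a)$. The tangent maximizer has tilt $\theta'$. If $v_3(a)=0$, tangency gives $x=0$. If $v_3(a)<0$, then $p\cdot v-q_3^\circ>0$, so this maximizer has minimal thrust. In both cases, tangency and (19) give

$$
x=\frac{|v_3|}{\|v_h\|\tan\varphi_{\theta'}}\le\frac{|v_3|}{\sin\varphi_{\theta'}}\le1-\Delta(a).
$$

By (4) and (8), the function $K=q_1v_2-q_2v_1$ satisfies $dK=-p_1v_2\,dt$ and $K(t_s)=0$. Using $\|v_h(a)\|\ge\sqrt3/2$, the bound $\sqrt{1-x^2}\ge1-x$, and (18),

$$
\tfrac{\sqrt3}2\|q_h^\circ\|\,\Delta(a)\le|K(a)|\le p_1(t_s-a)\,\Delta(a)/\sqrt3 .
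$$

Thus $\|q_h^\circ\|\le\frac23p_1(t_s-a)$, and this also holds if $q_h^\circ=0$. Now integrate $d(q_3+cq_1)$ from $q^\circ$ to $q(t_s)$. By (17) and (18),

$$
-\lambda\ge cq_1^\circ+(|p_3|-cp_1)(t_s-a)\ge(|p_3|-\tfrac53cp_1)(t_s-a)>0 .
$$

This contradiction proves the claim.

It follows that $\Phi(a\pm)>0$. By the choice of $a$, one has $v_3(a)=0$, and the vehicle climbs at minimal thrust just before $a$. If $\sigma_+(a)\cos\theta\le1$, the argument of Case 1 in Lemma 4 gives $v_3(0)>0$. Otherwise $u_3>0$, and (11) and (18) give $\Phi\ge\Lambda(a)>0$ on any minimal thrust interval ending at $a$. The same bound holds for the left limit at the start of such an interval, so the interval extends to time $0$. Again $v_3(0)>0$. ∎

### 3.6 Proof of Theorem 1 and Corollary 1

Both (A) and (B) imply $v_3(0)\le0$, so Lemma 4 excludes slack contacts with $\varphi>0$. Those with $\varphi<0$ are excluded by Lemma 5 under (A) and by Lemma 6 under (B). By Lemma 2, the given optimal solution has $\|u\|=\sigma$ at almost every contact. It remains to treat the set $\{\|v\|<1\}$.

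**Problem 1.** Suppose the solution is not tight. Then there is a compact interval $I$ on which $\|v\|<1$, and a set $F\subset I$ of positive measure on which $\sigma-\|u\|$ is bounded below by a positive constant. Let $\bar t$ be the mean of $t$ over $F$, and add $\epsilon(\bar t-t)\mathbf 1_F(t)\,w$ to $u$.

This changes neither the vertical motion, nor the mass, nor the velocity outside $I$. For small $\epsilon>0$ the new trajectory is admissible. Its objective is larger by $\epsilon\|w\|^2\int_F(\bar t-t)^2dt>0$, a contradiction.

**Problem 2.** The standard bang-bang construction applies. Cover $\{\|v\|<1\}$ by countably many nonoverlapping compact intervals $I$ with

$$
2(\rho_2/m_d)\,|I|\le1-\max_I\|v\| .
$$

Let $z=(\sigma^2-u_1^2-u_3^2)^{1/2}\ge|u_2|$. Lyapunov's convexity theorem [12] states that, for an integrable vector function $f$ and a measurable $\xi:I\to[0,1]$, there is a measurable $A\subset I$ with $\int_Af=\int_I\xi f$. Applied to $f=(z,tz)$, it gives a function $\tilde u_2$ with $|\tilde u_2|=z$ and

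$$
\int_I(\tilde u_2-u_2)\,dt=\int_It\,(\tilde u_2-u_2)\,dt=0 .
$$

Replace $u_2$ by $\tilde u_2$ on every $I$. Position and velocity are unchanged outside the interiors of these intervals, and the speed bound holds inside them. The new trajectory is tight and has the required histories. This proves Theorem 1.

For Corollary 1, note that $t_f\le(m_0-m_d)/(\alpha\rho_1)$, the states are bounded, and the dynamics are affine in $(T,\Gamma)$, which ranges over a compact convex set. By Filippov's existence theorem [12], Problem 2 has an optimal solution whenever it is feasible. Theorem 1 then supplies a tight one. ∎

## 4 Counterexamples

**Theorem 2.** *Let $\hat n=e_3$ and $\theta=45^\circ$. In each of the following classes there are data for which Problem 1 has an optimal solution that stays above the surface until touchdown, and every optimal solution has $\|T\|<\rho_1$ a.e. on an initial interval:*

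*(a) $\ \rho_1\le0.461\,m_dg,\quad m_0g\le\frac25\rho_2,\quad \alpha V_c\le\frac12,\quad v_3(0)<0$;*

*(b) $\ \frac52\rho_1\le m_dg,\quad m_0g\le\frac25\rho_2,\quad v_3(0)>0$.*

Both classes satisfy all three assumptions of Theorem 2 in [1], yet no tight trajectory attains the relaxed divert. Class (a) shows that the bound $\rho_1\le\frac25m_dg$ in (A) cannot be weakened to $\rho_1\le0.461\,m_dg$, and that $V_*$ in (B) cannot be replaced by zero. Class (b) shows that the condition on $v_3(0)$ in (A) cannot be dropped.

### 4.1 Construction

Take $g=V_c=1$ and $w=e_1$. Given $k>0$ and angles $\delta\in(0,\theta)$ and $\varphi$, define

$$
p=(\sin\delta,0,-\cos\delta),\qquad s_1=\sin(\delta-\varphi),\qquad D=\frac{\cos(\delta-\varphi)}{\sin\delta},\qquad s_2=D\cos\delta,
$$

$$
\rho_1=k,\qquad D_1=\frac{1-e^{-\alpha s_1}}{\alpha k},\qquad m_d=e^{-\alpha(s_1+s_2)},\qquad \rho_2=\frac{e^{-\alpha s_1}-m_d}{\alpha(D-D_1)} .
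$$

Shift time so that the reference flight occupies $[-t_0,D]$, with $m=1$ and $v=(\cos\varphi,0,\sin\varphi)$ at time $0$. It has three arcs:

1. On $[-t_0,0]$: $\Gamma=\rho_1$, $T_3=\rho_1\cos\theta$, $v_2=0$, and $v_1=(1-v_3^2)^{1/2}$.
2. On $[0,D_1]$: $\Gamma=\rho_1$ and $T=-\rho_1p$.
3. On $[D_1,D]$: $\Gamma=\rho_2$ and $T=-\rho_2p$.

The final mass is $m_d$. The final velocity is $(\cos\varphi,0,\sin\varphi)-(s_1+s_2)p-De_3$, whose components along $p$ and along $(\cos\delta,0,\sin\delta)$ both vanish. Choose the initial altitude so that $r_3(D)=0$.

As $\alpha\to0$, the velocity path on arcs 2 and 3 converges, in $C^1$ on each arc, to the broken line from $v(0)$ through $v(D_1)$ to the origin. In this limit $D_1=s_1/k$ and

$$
\|v(D_1)\|^2-1=D_1^2(1-k^2-2k\cos\delta)-2D_1\sin\varphi .
$$

| Class | $k$ | $\delta$ | $\varphi$ | $D_1$ | $D$ | $\rho_2$ | $\lVert v(D_1)\rVert^2$ |
|---|---|---|---|---|---|---|---|
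| (a) | 0.46 | $\arccos(6/7)$ | $0$ | 1.1197 | 1.6641 | 2.62 | 0.9998 |
| (b) | 1/3 | $40^\circ$ | $15^\circ$ | 1.2679 | 1.4100 | 7.60 | 0.9516 |

*Table 2: Parameters and rounded limiting values as $\alpha\to0$.*

In row (a), the sign follows from $1-k^2=0.7884<0.7885<2k\cos\delta$. In both rows, the broken line leaves the unit sphere transversally and stays inside it. Also $|\varphi|<\varphi_\theta(k)$ in both rows, since $\varphi_\theta(1/3)>17^\circ$. These properties persist under small changes of the parameters.

In row (a), replace $\varphi$ by a sufficiently small negative angle. In both rows, take $\alpha>0$ small and then $t_0>0$ small. On arc 1,

$$
|u_1|=\frac{|v_3|}{v_1}(1-\sigma_-\cos\theta)<\sigma_-\sin\theta,
$$

so $\|T\|<\rho_1$ there, with the speed and pointing constraints both active. The reference flight is admissible, and its data belong to the stated class.

In row (a), $v_3<0$ until touchdown. In row (b), the altitude at time $0$ tends to approximately $0.32$, and $v_3$ changes sign once. In both rows, the flight stays above the surface.

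### 4.2 Global Optimality

Use the classical characteristic velocity $s=-\alpha^{-1}\ln m$ as the independent variable. Any admissible flight can be extended by hovering at its landing site until $m=m_d$. All flights then occupy the same interval $[s_0,s_f]$, where $s_0<0$ and $s_f=s_1+s_2$. With $\ell=dt/ds\in[m/\rho_2,\,m/\rho_1]$,

$$
dv/ds=d-\ell e_3 .
$$

The change in altitude is fixed, so maximizing $r_1(t_f)$ is equivalent to maximizing $\int(p\cdot v)\,\ell\,ds$. Stars denote the reference flight.

**On $[s_0,0]$.** One has $dv_3/ds\ge\cos\theta-m/\rho_1=dv_3^*/ds$, so $v_3\ge v_3^*>-\cos\delta$. The speed bound gives

$$
p\cdot v\le f(v_3),\qquad f(x)=\sin\delta\sqrt{1-x^2}-x\cos\delta,
$$

and $f$ is strictly decreasing on $[-\cos\delta,1]$. Hence $p\cdot v\le f(v_3^*)=p\cdot v^*$, which is positive for small $t_0$. Also $\ell\le\ell^*$. The reference flight therefore maximizes this part of the integral. Equality forces $v=v^*$ and $\ell=\ell^*$ a.e.

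**On $[0,s_f]$.** Since $p\cdot d\ge-1$ and $v(s_f)=0$,

$$
p\cdot v(s)\le s_f-s-\cos\delta\int_s^{s_f}\ell .
$$

Multiply by $\ell$ and integrate. With $X=\int_0^{s_f}\ell\,ds$, the inequality $X^2\ge2DX-D^2$ gives

$$
\int_0^{s_f}(p\cdot v)\,\ell\,ds\le\int_0^{s_f}(s_f-s)\,\ell\,ds-\frac{X^2}2\cos\delta\le\int_0^{s_f}(s_1-s)\,\ell\,ds+\frac{D^2}2\cos\delta .
$$

The last expression is largest for minimal thrust on $s<s_1$ and maximal thrust on $s>s_1$. The reference flight uses this schedule and attains equality in both inequalities.

The reference flight is thus globally optimal, and every optimal flight coincides with it on arc 1. This proves Theorem 2. ∎

**Remark 1.** The vertical axis in Theorem 1(A) cannot be dropped either. In the construction, take $\delta$ small, $\hat n=-p$, $\varphi=-\delta$, and $k=3\delta^2$, so that $\rho_2$ is close to 3 for small $\alpha$. Raise the speed limit until it is inactive, and use $T=\rho_1\cos\theta\,\hat n$ on arc 1. On $[s_0,0]$, every admissible flight satisfies

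$$
d(p\cdot v)/ds\le-\cos\theta+\ell^*\cos\delta=d(p\cdot v^*)/ds .
$$

Hence $p\cdot v\le p\cdot v^*$ there, and the rest of the optimality proof is unchanged. The reference flight is optimal and not tight, although the inequalities in (A) hold.

## 5 Numerical Example

The Mars example in Table 2 of [1] has a vertical cone with $\theta=45^\circ$ and the following data:

- $m_0=2000$ kg and $m_d=1700$ kg;
- $\rho_1=2500$ N and $\rho_2=25000$ N;
- $g=3.7114$ m/s², $V_c=130$ m/s, and $v_3(0)=-50$ m/s.

Condition (A) holds, because $6250\text{ N}\le m_dg\approx6309$ N and $m_0g\approx7423\text{ N}\le10000$ N. Condition (B) also holds, with $\alpha V_c\approx0.060$ and $V_*\approx38.8$ m/s.

For this vehicle, Theorem 1 therefore justifies the control relaxation from every non-climbing initial state, for every speed limit, every cone angle about the vertical, and every reachable site.

## 6 Conclusion

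The ability to hover does not guarantee lossless convexification when speed and pointing constraints are active together. For a vertical pointing axis, conditions (A) and (B) restore the guarantee. They can be checked before any trajectory is computed, and they cover both maximum divert and minimum fuel landing. With the other hypotheses of (A) fixed, the best bound on the ratio of minimum thrust to dry weight lies between 0.4 and 0.461.

The exact value of this bound and the best upper thrust margin are not determined here. Active ground or glide slope constraints and planetary rotation are also not covered.
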